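# A Capacity Threshold of Two for Strategyproof Route Guidance on High-Capacity Two-Way Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study route guidance without money. Drivers with public origins report their destinations, are assigned paths in a capacitated network, and may switch to any road that is not full. We ask how much extra capacity a mechanism needs to make both lying and rerouting unprofitable while staying within a constant factor of the minimum total distance. We consider static flows on two-way networks, and let the mechanism open each edge at a capacity between its original one and $\gamma$ times that. When capacities are large and this range may be missed with small probability, the threshold for universally strategyproof mechanisms is exactly $\gamma=2$. For $\gamma>2$ there is a mechanism with ratio arbitrarily close to $(\gamma-1)/(\gamma-2)$. For $\gamma<2$ no finite ratio is possible, even on planar networks. We also give two efficient mechanisms. A randomized one has constant ratio for every $\gamma>3$, again with small failure probability, once capacities are polylogarithmic. A deterministic one is $(1+\varepsilon)$-approximate for all capacities, with $\gamma$ logarithmic in the instance size and the spread of the lengths. Serial dictatorship, in contrast, needs $\gamma$ linear in the number of drivers.

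## 1 Introduction

A navigation service that coordinates traffic must send some drivers on detours. A driver can avoid her detour by reporting a false destination, or by ignoring the route she is given. Tolls can remove these incentives, but are often unavailable. Serafino, Ventre, Tran-Thanh, Zhang, An and Jennings [17] therefore introduced the *traffic assignment problem* (TAP) without money. They state approximation ratios of $2^n-1$ for Serial Dictatorship (SD) and $n$ for Random Serial Dictatorship (RSD), where $n$ is the number of drivers. Both bounds need their assumption of deviation on capacious paths (DoCP). Their lower bounds for general mechanisms are $3$ and $11/10$.

Their experiments point to another remedy: on maps of Rome and New York, the ratios fall as capacities are multiplied by a factor $\gamma\in[1,2]$. This raises the question of whether extra capacity can replace money in the worst case, and how much of it is needed.

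We answer this question for static flows on two-way networks, without DoCP. We treat the extra capacity like a motorway's hard shoulder, so that the mechanism decides how much of it to open. Whatever is open can be used by anybody. We require strategyproofness, and also *obedience*: no driver gains by leaving her assigned path.

Let $V$ be the set of nodes, $W$ the ratio of the largest to the smallest edge length, and $c_{\min}$ the smallest capacity. We obtain the following obedient, universally strategyproof mechanisms. The last column bounds the probability that some edge is opened below its original capacity or above $\gamma$ times it.

| | Augmentation | Ratio | Capacities | Failure |
|---|---|---|---|---|
| Theorem 2 (deterministic) | $O(\varepsilon^{-1}\log(n\lvert V\rvert W))$ | $1+\varepsilon$ | any | $0$ |
| Theorem 4 | any $\gamma>3$ | $\frac{\gamma-2}{\gamma-3}+\varepsilon$ | $c_{\min}\ge K\log^2(n\lvert V\rvert W/\delta)$ | $\delta$ |
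| Theorem 5 | any $\gamma>2$ | $\frac{\gamma-1}{\gamma-2}+\varepsilon$ | $c_{\min}\ge K\lvert V\rvert^4/\delta$ | $\delta$ |

Here $K$ depends only on $\gamma$ and $\varepsilon$. The first two mechanisms need two shortest-path computations per driver, and never open an edge below its original capacity. In Theorem 4 the failure probability can be made zero if the network has a connected backbone of ample capacity, however long. The third mechanism uses a fixed point and is not claimed to be efficient.

Theorem 3 is the matching impossibility. For $\gamma<2$ and small enough $\delta$, no obedient, universally strategyproof mechanism has a finite ratio, however large the capacities. If the extra capacity must always be fully opened, the impossibility extends to all $\gamma<4$ and to strategyproofness in expectation. Together with Theorem 4, this shows that discretion over the extra capacity is a real advantage.

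Section 2 reviews earlier work. Section 3 gives the model and our main tool, which replaces any system of tolls by a lottery over sets of permitted roads. Sections 4 and 5 treat deterministic and randomized mechanisms. The Appendix proves the lower bound, and shows that one-way roads rule out every constant augmentation.

## 2 Related Work

The model is that of [17], which takes the notion of a reaction from Nissim et al. [13]. Resource augmentation for truthful mechanisms is due to Caragiannis et al. [5], following work on online transportation [12]. They prove that SD has ratio $\gamma/(\gamma-2)$ for metric facility assignment, for integer $\gamma\ge3$. That problem corresponds to TAP with a common origin in which only the edges leaving the origin are scarce. Theorem 1 shows that their guarantee does not extend to networks. Without augmentation, Anari et al. [2] and Charikar et al. [6] study ordinal metric matching. The latter prove a nearly linear lower bound for RSD, and a bound of $2^{\Omega(\sqrt{\log n})}$ for all truthful ordinal mechanisms.

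Private destinations also appear in work on mediators for routing games with latency functions. Rogers and Roth [14] implement an equilibrium, and Rogers et al. [15] use tolls to implement a nearly optimal flow. Their incentive guarantees are approximate, while ours are exact and use no payments. Roughgarden and Tardos [16] prove the classical augmentation bound for selfish routing, where congestion delays play the role of prices. Below capacity, our model has no such delays.

We borrow several techniques. Exponential edge prices come from online routing [3], and their use in random order from online linear programming [1,8]. Menus are a standard route to truthfulness [9], and randomly shifted rounding is the consensus technique of Goldberg and Hartline [7]. Drawing types independently to turn truthfulness into an envy constraint is familiar from large markets [4]. To our knowledge, the simulation of tolls in Lemma 2 and the lower-bound construction are new.

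## 3 Model and Preliminary Definitions

An instance consists of agents $a_1,\dots,a_n$ and a connected directed graph $G=(V,E)$, with capacities $c:E\to\mathbb N^+$ and lengths $w:E\to[1,W]$. The network is *two-way*: every edge $e$ has a reverse $\bar e$ of the same capacity and length. The pair is called a *road*, and its two directions carry separate loads. Agent $a_i$ has a public origin $O_i$ and a private destination $D_i\in V$.

Flows are static. Serafino et al. also discuss flows over time. Time-expanded networks are not two-way, so our upper bounds do not cover that setting.

An allocation $S$ gives each agent a simple path $S_i$ from her origin to her reported destination. Let $f(e)$ be the number of these paths that use $e$. A bid vector is *routable* if some allocation has $f\le c$. We then write $OPT$ for the minimum total length of such an allocation, and $P_i^*$ for its paths. Our guarantees on cost and capacity concern routable bids; those on incentives hold for all bids. If $OPT=0$ nobody travels, so we assume $OPT\ge1$. Every allocation has total length at most $n|V|W$.

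A *mechanism* outputs an allocation and integer *opened capacities* $\hat c\ge f$. An edge is *full* if $f(e)=\hat c(e)$. The edges *available* to $a_i$ are those of $S_i$ and those that are not full. Her cost $cost_i(v)$ for destination $v$ is the length of a shortest available path from $O_i$ to $v$, or infinity if there is none. These are the reactions and costs of [17], in the network with capacities $\hat c$.

A mechanism is *obedient* if $S_i$ is always a shortest available path to the reported destination. In [17], Pareto optimality serves to ensure this property; we ask for it directly. A deterministic mechanism is *strategyproof* (SP) if no agent can lower $cost_i(D_i)$ by misreporting. A randomized mechanism is *universally SP* if it is a distribution over deterministic SP mechanisms, and *SP in expectation* if no agent can lower her expected cost. An obedient mechanism is *$\alpha$-approximate* if its social cost $SC=\sum_i w(S_i)$ satisfies $\mathbb E[SC]\le\alpha\cdot OPT$.

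An outcome *lies in the window* $[g,\gamma]$ if
$$\lfloor g\,c(e)\rfloor\le\hat c(e)\le\gamma\,c(e)\qquad\text{for all }e.$$
A mechanism has *augmentation $\gamma$ with failure probability $\delta$* if, for every routable bid vector, its outcome lies in $[1,\gamma]$ with probability at least $1-\delta$. The window $[1,1]$ means no augmentation, and $[\gamma,\gamma]$ means that all extra capacity is opened.

Our mechanisms compute *tolls* $\lambda:E\to\mathbb R_{\ge0}$ that nobody pays. Write $\lambda(P)=\sum_{e\in P}\lambda(e)$, $\bar\lambda(e)=\lambda(\bar e)$ and $\lambda\cdot c=\sum_e\lambda(e)c(e)$. Let $d_\lambda$ be the distance under the weights $w+\lambda$. The optimal paths respect $c$, so every set $I$ of agents satisfies
$$\sum_{i\in I}d_\lambda(O_i,D_i)\le\sum_{i\in I}w(P_i^*)+\lambda\cdot c.\tag{1}$$

A *menu* for an origin $o$ is a set $H\subseteq E$ in which every node can be reached from $o$. Let $P(H,o,v)$ be a $w$-shortest path from $o$ to $v$ in $H$, with ties broken in a fixed way.

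**Definition 1.** A *menu mechanism* gives each agent $a_i$ a menu $H_i$ that, for fixed random choices, does not depend on her bid. It assigns her $P(H_i,O_i,D_i)$. It sets $\hat c(e)=f(e)$ if $e$ is missing from some agent's menu, and $\hat c(e)=\max\{c(e),f(e)\}$ otherwise.

**Lemma 1.** *Every menu mechanism is obedient and universally SP.*

*Proof.* An edge that is not full belongs to every menu. So whatever $a_i$ reports, all edges available to her lie in $H_i$. Reporting the truth gives her a shortest path to her destination in $H_i$. ∎

The difficulty is that a menu must contain every edge that will not be full. An agent can combine these edges with a scarce edge meant for a different destination. The next lemma controls this effect.

Fix an origin $o$, tolls $\lambda$ and a set $F\subseteq E$ of *free* edges. For $\theta\in[0,1]$, let $T_\theta$ be a shortest-path tree out of $o$ for the weights $\lambda+\theta w$, with ties broken in a fixed way. Define
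$$H(\theta)=F\cup T_\theta,\qquad \operatorname{net}(P)=\lambda(P\setminus F)-\bar\lambda(P\cap F).$$

**Lemma 2.** *For a node $v$, let $P=P(H(\theta),o,v)$ and $d=d_\lambda(o,v)$.*

*(a) If $\theta=1$, then $w(P)\le d$ and $\operatorname{net}(P)\le2d$.*

*(b) If $\theta$ is uniform in $[0,1]$, then $\mathbb E[w(P)]\le d$ and $\mathbb E[\operatorname{net}(P)]\le d$.*

*Proof.* Let $h_\theta(x)$ be the distance from $o$ to $x$ under $\lambda+\theta w$. An edge $e=(x,y)$ of $P\setminus F$ is a tree edge, so
$$h_\theta(y)-h_\theta(x)\ge\lambda(e).$$
For an edge $e=(x,y)$ of $P\cap F$, the reverse edge gives
$$h_\theta(y)-h_\theta(x)\ge-\bar\lambda(e)-\theta w(e).$$
Summing along $P$, and writing $h(\theta)=h_\theta(v)$, we obtain
$$\operatorname{net}(P)\le h(\theta)+\theta\,w(P).$$
Also, $w(P)$ is at most the length of the tree path to $v$. Since $h(1)=d$, this proves (a).

The function $h$ is a minimum of finitely many affine functions, one for each path. For all but finitely many $\theta$, the tree path to $v$ therefore has length $h'(\theta)$. Hence
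$$\mathbb E[w(P)]\le\int_0^1h'(\theta)\,d\theta\le d,\qquad \mathbb E[\operatorname{net}(P)]\le\int_0^1\bigl(\theta h(\theta)\bigr)'\,d\theta=d.\qquad∎$$

## 4 Deterministic Mechanisms

SD serves the agents in a fixed order, giving each a shortest path among the edges that still have room. RSD does the same in a uniformly random order. Neither benefits in the worst case from a sublinear augmentation.

**Theorem 1.** *For all $\gamma\ge1$ and $W\ge3$, there is a four-node instance with $n=2\lfloor\gamma\rfloor+1$ agents on which SD and RSD, run with capacities $\lfloor\gamma c\rfloor$, have ratio at least $W/(3n^2)$.*

*Proof.* Take roads $\{x,u\}$ and $\{u,y\}$ of length and capacity $1$, and a road $\{x,y\}$ of length $3$ and capacity $n$. Join a hub to all three nodes by roads of length $W$ and capacity $n$. Let $\lfloor\gamma\rfloor$ agents travel from $x$ to $y$, and as many from $y$ to $x$. The last agent in the order of SD travels from $x$ to $u$.

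We have $OPT\le3n$. If the agent bound for $u$ is served last, the others have filled both short roads in both directions, so she must use the hub. Under RSD she is last with probability $1/n$. ∎

Our mechanism serves the original capacity first come, first served, and rations only the extra capacity.

**Definition 2.** *Serial Dictatorship with Permits* (SDP) has a parameter $\eta>0$ and starts with tolls $\lambda_1(e)=\eta/(|E|c(e))$. At stage $t=1,\dots,n$:

1. Let $F_t$ be the set of edges $e$ used by fewer than $c(e)$ earlier agents.
2. Give $a_t$ the menu $H(1)$ for $O_t,\lambda_t,F_t$, and let $P_t$ be her path.
3. Obtain $\lambda_{t+1}$ by multiplying the toll of each $e\in P_t\setminus F_t$ by $1+\eta/c(e)$.

An edge missing from a menu already has $c(e)$ users. Thus $\hat c=\max\{c,f\}$, and no edge is opened below its original capacity.

**Theorem 2.** *For $\varepsilon\in(0,1]$, SDP with $\eta=\varepsilon/6$ is obedient, SP and $(1+\varepsilon)$-approximate. It has augmentation $1+12\varepsilon^{-1}\ln(6n|V||E|W)$ with failure probability zero.*

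*Proof.* SDP is a menu mechanism, so Lemma 1 applies. Let $\Phi=\lambda_{n+1}\cdot c$ and $d_t=d_{\lambda_t}(O_t,D_t)$. Tolls only increase, so (1) gives $\sum_td_t\le OPT+\Phi$. Each edge $e$ is used at most $c(e)=c(\bar e)$ times while free, so $\sum_t\bar\lambda_t(P_t\cap F_t)\le\Phi$. By the update rule and Lemma 2(a),
$$\Phi-\eta=\eta\sum_t\lambda_t(P_t\setminus F_t)\le\eta\,(2\,OPT+3\Phi).$$
As $\eta\le1/6$ and $OPT\ge1$, this gives $\Phi\le6\eta\,OPT$. Therefore $SC\le\sum_td_t\le(1+\varepsilon)OPT$.

If $f(e)=c(e)+y$ with $y>0$, then
$$\frac{\eta}{|E|}\Bigl(1+\frac{\eta}{c(e)}\Bigr)^{y}=c(e)\lambda_{n+1}(e)\le6\eta\,OPT.$$
Hence $y\le(2c(e)/\eta)\ln(6|E|\,OPT)$, and $OPT\le n|V|W$ completes the proof. ∎

## 5 Randomized Mechanisms

We now turn to constant augmentation, beginning with what no mechanism can do.

**Theorem 3.** *Let $1\le g\le\gamma<2\sqrt g$. There is $\delta_0>0$ such that, for every $\alpha\ge1$, there is a planar two-way graph with fixed lengths and the following property. For every large enough integer $m$, the graph carries an instance with $O(m)$ agents, $c_{\min}\ge m$ and all bid vectors routable, on which no obedient mechanism satisfies all three of these conditions:*

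*(i) it is $\alpha$-approximate;*

*(ii) for every bid vector, its outcome lies in $[g,\gamma]$ with probability at least $1-\delta_0$;*

*(iii) it is universally SP, or it is SP in expectation and always has $\hat c\ge c$.*

Taking $g=1$ rules out augmentation below $2$. Taking $g=\gamma$ rules out fully opened augmentation below $4$. In particular, without DoCP or augmentation, no obedient mechanism that is SP in expectation has a finite ratio.

The proof is in the Appendix. Its idea is that an edge given to drivers who need it also begins a shortcut for a much larger group, who could imitate them. To prevent this, the mechanism must fill some later edge of the shortcut. The traffic that fills it uses up the slack of the first edge. Nesting this construction reduces the relative slack $\sigma$ by the rule $\sigma\mapsto\gamma-g/\sigma$, which has no positive fixed point when $\gamma^2<4g$.

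### 5.1 An efficient mechanism above three

Fix $\gamma>3$ and $\alpha>(\gamma-2)/(\gamma-3)$. Choose $\kappa\in(0,\gamma-3)$ with $\varepsilon:=\alpha-1-1/\kappa>0$. Choose $\eta>0$ so small that $\eta':=(2+\kappa)\eta\le1/2$ and
$$\gamma':=1+\frac{1+\eta'}{1-\eta'}\bigl(1+(1+\kappa)(1+\eta)\bigr)<\gamma.$$
This is possible because $\gamma'\to3+\kappa$ as $\eta\to0$. For $\delta\in(0,1/2]$, define $B$ and $r_t$ by
$$n|E|e^{-\eta B}=\min\Bigl\{\frac\delta2,\frac{\varepsilon}{2n|V|W}\Bigr\},\qquad r_t(e)=\min\Bigl\{1,\frac{(1+\eta)c(e)}n+\frac B{n-t+1}\Bigr\}.$$

**Definition 3.** *Random Serial Dictatorship with Permits* (RSDP) serves the agents in uniformly random order, starting with tolls $\lambda_1(e)=\varepsilon\eta\kappa/(2|E|)$. At stage $t$ it defines $F_t$ as in SDP. It offers the menu $H(\theta_t)$ for the current agent's origin, $\lambda_t$ and $F_t$, where $\theta_t$ is independent and uniform in $[0,1]$. If her path is $P_t$, it sets $\lambda_{t+1}(e)=\lambda_t(e)(1+\eta z_t(e))$, where
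$$z_t(e)=\mathbf 1[e\in P_t\setminus F_t]-\mathbf 1[\bar e\in P_t\cap F_t]-(1+\kappa)r_t(e).$$

Since $|\eta z_t(e)|\le\eta'\le1/2$, tolls stay positive. As before, $\hat c=\max\{c,f\}$.

**Theorem 4.** *For $\gamma>3$ and $\alpha>(\gamma-2)/(\gamma-3)$, there is $K=K(\gamma,\alpha)$ such that the following hold.*

*(a) If $c_{\min}\ge K\log^2(n|V|W/\delta)$, then RSDP is obedient, universally SP and $\alpha$-approximate, and has augmentation $\gamma$ with failure probability $\delta$.*

*(b) If $c_{\min}\ge K\log^2(n|V|W)$ and the edges of capacity at least $n$ connect all nodes, then a variant of RSDP has these properties with failure probability zero.*

*Proof.* Lemma 1 gives the incentive properties. Put $\Lambda=n|V|W/\delta$. Hidden constants depend only on $\gamma$ and $\alpha$, so $B=O(\log\Lambda)$.

*Regular stages.* Call stage $t$ *regular* if, for every $e$, the fraction of unserved agents whose optimal path uses $e$ is at most $r_t(e)$. The number $N$ of such agents is hypergeometric, with mean at most $\mu=(n-t+1)c(e)/n$. Its moment generating function is at most that of the corresponding binomial variable [10, Theorem 4]. Hence
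$$\Pr[N>(1+\eta)\mu+B]\le\exp\bigl((e^\eta-1)\mu-\eta(1+\eta)\mu-\eta B\bigr)\le e^{-\eta B}.$$
Let $\tau$ be the first irregular stage, or $n+1$ if there is none. Then $\Pr[\tau\le n]\le n|E|e^{-\eta B}$.

*Cost.* Let $\Phi_t=\sum_e\lambda_t(e)$. Condition on the history before stage $t$, which determines whether the stage is regular, and suppose it is. The next agent is uniform among the unserved ones. Let $w_t^*$ be the length of her optimal path and $d_t$ her distance under $w+\lambda_t$. Then $\mathbb E[d_t]\le\mathbb E[w_t^*]+\lambda_t\cdot r_t$. Lemma 2(b) gives
$$\mathbb E[w(P_t)]\le\mathbb E[d_t],\qquad \mathbb E[\Phi_{t+1}-\Phi_t]\le\eta\bigl(\mathbb E[d_t]-(1+\kappa)\lambda_t\cdot r_t\bigr).$$
Combining these three inequalities,
$$\mathbb E\Bigl[w(P_t)+\frac{\Phi_{t+1}-\Phi_t}{\eta\kappa}\Bigr]\le\Bigl(1+\frac1\kappa\Bigr)\mathbb E[w_t^*].$$
Summing over $t<\tau$, and using $\Phi_1=\varepsilon\eta\kappa/2$, yields
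$$\mathbb E\Bigl[\sum_{t<\tau}w(P_t)+\frac{\Phi_\tau}{\eta\kappa}\Bigr]\le\Bigl(1+\frac1\kappa\Bigr)OPT+\frac\varepsilon2.\tag{2}$$
The remaining stages add at most $n|V|W\cdot\Pr[\tau\le n]\le\varepsilon/2$ in expectation. Thus $\mathbb E[SC]\le\alpha\,OPT$.

*Loads.* By (2) and Markov's inequality, with probability at least $1-\delta$ we have both $\tau=n+1$ and $\Phi_{n+1}\le2\eta\kappa\alpha\,OPT/\delta$. On this event, $\ln(\lambda_{n+1}(e)/\lambda_1(e))=O(\log\Lambda)$ for every $e$.

Over all stages, the positive terms of $z_t(e)$ sum to $y=\max\{0,f(e)-c(e)\}$. The negative terms have total absolute value
$$A\le c(e)+(1+\kappa)\bigl((1+\eta)c(e)+B(1+\ln n)\bigr).$$
For $|z|\le2+\kappa$ we have $\ln(1+\eta z)\ge\eta z-\eta^2z^2\ge\eta(z-\eta'|z|)$. Therefore
$$(1-\eta')y-(1+\eta')A\le O(\log\Lambda).$$
It follows that $f(e)\le\gamma'c(e)+O(\log^2\Lambda)$. For large $K$ this is at most $\gamma c(e)-1$, which proves (a).

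For (b), choose $\alpha'$ strictly between $(\gamma-2)/(\gamma-3)$ and $\alpha$. Run RSDP for $\alpha'$, with $\delta=\min\{1/2,(\alpha-\alpha')/(n|V|W)\}$. Once some edge has load $\lfloor\gamma c(e)\rfloor$, give every later agent the menu $F_t$. This is a valid menu because it contains all edges of capacity at least $n$. No load can now exceed $\gamma c(e)$. The modification takes effect with probability at most $\delta$, so it adds at most $\alpha-\alpha'$ to the expected cost. ∎

### 5.2 Reaching the threshold

RSDP may waste the original capacity of an edge before it learns that the edge is scarce. To save this third unit of capacity, we decide in advance which edges to ration. We must then make sure that the rationed edges really fill up.

A *demand matrix* $\mathbf N$ records the number $N_{ov}$ of agents with origin $o$ and destination $v$.

**Lemma 3.** *Let $\gamma_1\ge1$ and $\gamma_2>\gamma_1+1$, and let $\mathbf N$ be routable with optimal cost $OPT(\mathbf N)$. There are tolls $\lambda$ and, for each origin $o$, a distribution $\nu_o$ over menus, such that the expected loads*
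$$x(e)=\sum_{o,v}N_{ov}\Pr_{H\sim\nu_o}[e\in P(H,o,v)]$$
*satisfy the following:*

*(i) $x\le\gamma_2c$;*

*(ii) $x(e)\ge\gamma_1c(e)$ whenever $e$ is missing from a menu in the support of some $\nu_o$;*

*(iii) $\mathbb E_{H\sim\nu_o}[w(P(H,o,v))]\le d_\lambda(o,v)$ for all $o,v\in V$;*

*(iv) $\lambda\cdot c\le OPT(\mathbf N)/(\gamma_2-\gamma_1-1)$.*

*Proof.* Fix $\lambda_{\max}>OPT(\mathbf N)/(\gamma_2-\gamma_1-1)$. A *state* consists of vectors $z\in[0,1]^E$ and $\lambda\in[0,\lambda_{\max}]^E$ and, for every $o\in V$ and $F\subseteq E$, a distribution $\mu_{o,F}$ over the menus for $o$ that contain $F$. States form a compact convex subset of a Euclidean space.

A state defines $\nu_o$ as follows. Put each edge $e$ in $F$ independently with probability $1-z(e)$, and then draw $H$ from $\mu_{o,F}$. The resulting loads $x$ are continuous in the state.

Map a state to the set of all states $(z',\lambda',\mu')$ such that:

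- $z'$ maximizes $z'\cdot(x-\gamma_1c)$;
- $\lambda'$ maximizes $\lambda'\cdot(x-\gamma_2c)$;
- every $\mu'_{o,F}$ satisfies both inequalities of Lemma 2(b), for $o$, $F$, the current tolls $\lambda$ and all $v$.

The last condition can be met, by Lemma 2. It is linear in $\mu'$, with coefficients continuous in $\lambda$. So the correspondence has nonempty convex values and a closed graph, and Kakutani's theorem [11] gives a fixed point.

At a fixed point, (iii) holds by construction. An edge missing from a menu in the support has $z(e)>0$, which implies (ii).

Split $x=x^{\mathrm{in}}+x^{\mathrm{out}}$ according to whether the edge used lies in $F$. If $x(e)>\gamma_1c(e)$, then $z(e)=1$ and $x^{\mathrm{in}}(e)=0$. Hence $x^{\mathrm{in}}\le\gamma_1c$ everywhere. If $\lambda(e)>0$, then $x(e)\ge\gamma_2c(e)$, and so $x^{\mathrm{out}}(e)\ge\gamma_2c(e)$. Summing the bound on $\operatorname{net}$ over all agents, and using (1) and $\bar\lambda\cdot c=\lambda\cdot c$, we get
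$$(\gamma_2-\gamma_1)\,\lambda\cdot c\le\lambda\cdot x^{\mathrm{out}}-\bar\lambda\cdot x^{\mathrm{in}}\le OPT(\mathbf N)+\lambda\cdot c.$$
This is (iv). It implies $\lambda(e)<\lambda_{\max}$ for every $e$, which gives (i). ∎

Fix $\gamma>2$ and $\alpha>(\gamma-1)/(\gamma-2)$. Choose $\eta\in(0,(\gamma-2)/3)$ with
$$1+\frac{1+\eta}{\gamma-2-3\eta}\le\alpha.$$
For every routable matrix, fix one solution of Lemma 3 with $\gamma_1=1+\eta$ and $\gamma_2=\gamma-2\eta$. Given $\delta\in(0,1/2]$, let $\Delta=\lceil|V|^2/\min\{\delta/2,\eta\}\rceil$.

**Definition 4.** The *Equilibrium Permits* (EP) mechanism draws $\rho$ uniformly from $\{0,\dots,\Delta-1\}$. For agent $a_i$, it forms the demand matrix of the other agents and rounds each entry down into the set $\{0\}\cup\{\rho,\rho+\Delta,\rho+2\Delta,\dots\}$. It draws $H_i$ from the distribution $\nu_{O_i}$ fixed for this matrix, using independent randomness for each agent. If the matrix is not routable, it sets $H_i=E$.

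**Theorem 5.** *For $\gamma>2$ and $\alpha>(\gamma-1)/(\gamma-2)$, there is $K=K(\gamma,\alpha)$ such that the following holds. If $c_{\min}\ge K|V|^4/\delta$, then EP is obedient, universally SP and $\alpha$-approximate, and has augmentation $\gamma$ with failure probability $\delta$.*

*Proof.* EP is a menu mechanism. Consider routable bids, and let $\mathbf N$ be the rounded matrix of all agents. Call a pair $(o,v)$ *critical* if its true count is congruent to $\rho$ modulo $\Delta$. The expected number of critical pairs is at most $|V|^2/\Delta\le\min\{\delta/2,\eta\}$. Agents of non-critical pairs all use the matrix $\mathbf N$, and the agents of each critical pair share one matrix.

Every matrix used is at most the true one entrywise, so it is routable with optimal cost at most $OPT$. For fixed $\rho$, group the agents by the matrix they use. Apply (1) and Lemma 3(iii),(iv) to each group. The expected number of groups is at most $1+\eta$, so
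$$\mathbb E[SC]\le OPT+\frac{1+\eta}{\gamma-2-3\eta}\,OPT\le\alpha\,OPT.$$

With probability at least $1-\delta/2$ no pair is critical. Condition on such a $\rho$, and let $x$ be the loads of Lemma 3 for $\mathbf N$. Rounding omits at most $|V|^2\Delta$ agents, which is at most $\eta c_{\min}$ for large $K$. So
$$x(e)\le\mathbb E[f(e)]\le x(e)+\eta c(e)\le(\gamma-\eta)c(e).$$
Each $f(e)$ is a sum of independent indicators, so its variance is at most $\gamma c(e)$. By Chebyshev's inequality, all loads are within $\eta c(e)$ of their means except with probability $\gamma|E|/(\eta^2c_{\min})\le\delta/2$. In that case $f\le\gamma c$, and by Lemma 3(ii) every edge missing from a menu has $f(e)\ge c(e)$. Hence $c\le\hat c\le\gamma c$. ∎

Call $\gamma$ *sufficient* if there is a constant $\alpha$ with the following property. For every two-way graph with lengths and every $\delta>0$, all instances on that graph with large enough $c_{\min}$ admit an obedient, universally SP, $\alpha$-approximate mechanism that has augmentation $\gamma$ with failure probability $\delta$. Theorems 3 and 5 give the threshold.

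**Corollary 1.** *Every $\gamma>2$ is sufficient, and no $\gamma<2$ is.*

## 6 Conclusions

On two-way networks with large capacities, extra capacity that the mechanism may ration can take the place of tolls. If a small failure probability is allowed, the factor needed by universally SP mechanisms is two. The mechanisms need no assumption like DoCP, and their incentive guarantees are exact.

We leave open the case $\gamma=2$ itself. With failure probability zero, on networks with a backbone as in Theorem 4(b), our results only place the threshold between $2$ and $3$. We also do not know whether some constant $\gamma\ge4$ suffices when all extra capacity must be opened, or whether constant augmentation is possible with unit capacities.

## References

1. Agrawal, S., Devanur, N.R.: Fast algorithms for online stochastic convex programming. In: SODA (2015)
2. Anari, N., Charikar, M., Ramakrishnan, P.: Distortion in metric matching with ordinal preferences. arXiv:2305.12119 (2023)
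3. Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., Waarts, O.: On-line routing of virtual circuits with applications to load balancing and machine scheduling. J. ACM 44(3) (1997)
4. Azevedo, E.M., Budish, E.: Strategy-proofness in the large. Rev. Econ. Stud. 86(1) (2019)
5. Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S.K.S., Hansen, K.A., Tan, Z.: Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. In: WINE (2016). arXiv:1602.08023
6. Charikar, M., Haqi, A., Hastings, J., Huang, Y., Ramakrishnan, P.: Sublinear metric distortion for matching. arXiv:2611.05777 (2026)
7. Goldberg, A.V., Hartline, J.D.: Competitiveness via consensus. In: SODA (2003)
8. Gupta, A., Molinaro, M.: How the experts algorithm can help solve LPs online. Math. Oper. Res. 41(4) (2016)
9. Hammond, P.J.: Straightforward individual incentive compatibility in large economies. Rev. Econ. Stud. 46(2) (1979)
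10. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963)
11. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. 8(3) (1941)
12. Kalyanasundaram, B., Pruhs, K.: The online transportation problem. SIAM J. Discrete Math. 13(3) (2000)
13. Nissim, K., Smorodinsky, R., Tennenholtz, M.: Approximately optimal mechanism design via differential privacy. In: ITCS (2012)
14. Rogers, R., Roth, A.: Asymptotically truthful equilibrium selection in large congestion games. In: EC (2014). arXiv:1311.2625
15. Rogers, R., Roth, A., Ullman, J., Wu, Z.S.: Inducing approximately optimal flow using truthful mediators. In: EC (2015). arXiv:1502.04019
16. Roughgarden, T., Tardos, É.: How bad is selfish routing? J. ACM 49(2) (2002)
17. Serafino, P., Ventre, C., Tran-Thanh, L., Zhang, J., An, B., Jennings, N.: Social cost guarantees in smart route guidance. arXiv:1906.06617 (2019)

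## A Appendix

### A.1 Proof of Theorem 3

**Step 1: the instance.** The hypotheses imply $\gamma<4$. Choose $J\ge2$ with $2\sqrt g\cos(\pi/(J+1))>\gamma$, and put
$$y_j=g^{j/2}\sin\frac{(j+1)\pi}{J+1}\qquad(-1\le j\le J).$$
Then $y_{-1}=y_J=0$, the other terms are positive, and $y_{j+1}+gy_{j-1}>\gamma y_j$ for $0\le j<J$. Scaling and rounding gives positive integers $k_0,\dots,k_{J-1}$ such that, with $k_{-1}=k_J=0$,
$$k_{j+1}+g\,k_{j-1}\ge\gamma k_j+8\qquad(0\le j<J).\tag{3}$$
Let $k=1+\max_jk_j$, $L=4Jk+1$ and $\ell=L+2$.

A *gadget* of level $j$ has terminals $s$ and $u$, joined by a *main road* of length $1$ and capacity $(k_j+1)m$. At level $0$ this is the whole gadget. At level $j\ge1$ it also contains:

- a *chain* of $L$ gadgets of level $j-1$, its *children*, where the $l$-th child has $s$-terminal $p_{l-1}$ and $u$-terminal $p_l$, and $p_L=u$;
- a *slow road* $\{s,p_0\}$ of length $\ell$ and capacity $n$.

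The direction from $s$ to $u$, or from $p_0$ to $p_L$, is called *upward*.

Take one gadget of level $J-1$, the *root*, and let $q$ be the total number of gadgets in it, itself included. Set $R=37\ell qk^2$, $\delta_0=1/R$, $n=qRm$ and $W=4\alpha qR\ell$. Join a hub to every node by a road of length $W$ and capacity $n$. Every bid vector is routable through the hub.

Each gadget of positive level is a cycle $s,p_0,\dots,p_L$ with its children glued on along their main roads. So the root is outerplanar, and the whole graph is planar.

Each gadget has a *pool* of $Rm$ agents with origin $s$. We draw their destinations independently. At level $j$, an agent is a *commuter*, with destination $u$, with probability $(k_j+\frac12)/R$. Otherwise she is a *tourist*, with destination $p_0$. Tourists of level $0$ have destination $s$ and do not travel.

Suppose an obedient mechanism satisfies (i)–(iii). Call an outcome *good* if:

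- it lies in the window $[g,\gamma]$;
- each pool of level $j$ has between $k_jm$ and $(k_j+1)m$ commuters;
- fewer than $m$ agents visit the hub.

For large $m$, the second condition fails with probability at most $1/8$. When it holds, $OPT\le n\ell$, since commuters can take their main roads and tourists their slow roads. By Markov's inequality, the second condition holds and the third fails with probability at most $\alpha n\ell/(mW)=1/4$. Since $\delta_0\le1/8$, the outcome is good with probability at least $1/2$.

**Step 2: every good outcome has a leak.** A *leak* is a gadget of positive level in which at least $m$ commuters are assigned the edge $(s,u)$, and none of the edges $(p_l,p_{l-1})$ is full.

Fix a good outcome, and suppose it has no leak. In this step we omit agents who visit the hub from all counts. Every gadget of level $j$ then satisfies:

- **(G1)** it has $C\ge(k_j-1)m$ commuters;
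- **(G2)** its edge $(s,u)$ is used by at most $(\gamma k_j+4)m$ agents;
- **(G3)** if its edge $(u,s)$ is full, at least $gk_jm$ agents use it.

For (G3), a full edge has load more than $g(k_j+1)m-1$, and at most $m-1$ agents were omitted.

The *residents* of a gadget $Q$ are the agents in the pools of $Q$ and its descendants. Apart from the hub, $Q$ meets the rest of the graph only at its terminals. Paths are simple, so a non-resident who uses an edge of $Q$ crosses $Q$ once, from one terminal to the other. A resident who uses an edge outside $Q$ is a *stray* of $Q$. Her edges outside $Q$ form one segment between the terminals.

*A resident who visits both terminals visits $s$ first.* We prove this by induction on the level. Agents in the pool of $Q$ start at $s$. A resident of the $l$-th child who visits $s$ is a stray of that child. By induction, her outside segment runs from $p_{l-1}$ to $p_l$. It must then pass through
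$$p_{l-1},\dots,p_0,\ s,\ u=p_L,\dots,p_l$$
in this order, which proves the claim. It follows that no resident of $Q$ uses $(u,s)$, and that a stray of a child crosses every other child downward.

Define:

- $Z(Q)$, the number of strays of $Q$;
- $U(Q)$, the number of non-residents who cross $Q$ upward;
- $X(Q)$, the number of non-residents who cross $Q$ downward, plus $Z(Q)$.

An agent who is a resident of no child of $Q$ crosses either all the children, in one direction, or none. Hence all children share the same values $U'$ and $X'$ of $U$ and $X$. The value $U'$ counts the agents who cross the whole chain upward. The value $X'$ counts those who cross it downward, together with the strays of all children.

*Some child has at most $m$ strays.* The strays of children $2,\dots,L$ all cross the first child downward, so they use one of its edges leaving $p_1$. There are at most $J$ such edges, all on main roads, and each carries at most $4km$ agents. So these $4Jk$ children have at most $4Jkm$ strays in total.

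We now show by induction that every gadget $Q$ of level $j$ satisfies
$$U(Q)\le(k_{j+1}-3)m+\max\{0,\,X(Q)-gk_jm\}.\tag{4}$$
Siblings share $U$ and $X$, and the root has no strays. So we may assume $Z(Q)\le m$.

At level $0$, (G2) and (3) give $U(Q)\le(\gamma k_0+4)m\le(k_1-3)m$. Now let $j\ge1$.

Suppose first that $X'<gk_{j-1}m$. By (G3), no edge $(p_l,p_{l-1})$ is full. By induction, $U'\le(k_j-3)m$. Each commuter of $Q$ takes $(s,u)$, crosses the chain upward, or strays. By (G1), at least $C-U'-Z(Q)\ge m$ of them take $(s,u)$, so $Q$ is a leak. This contradicts our assumption. Therefore $X'\ge gk_{j-1}m$, and the induction hypothesis gives
$$X'-U'\ge(gk_{j-1}-k_j+3)m.\tag{5}$$

Let $Y$ be the number of non-residents of $Q$ who cross its chain downward. If $Y>0$, obedience forces $(u,s)$ to be full, since it would shorten their paths. By (G3), at least $gk_jm$ further non-residents then cross $Q$ downward on that edge. Thus
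$$Y\le\max\{0,\,X(Q)-gk_jm\}.\tag{6}$$

The following three disjoint groups of agents each travel from $s$ to $u$:

- the $U(Q)$ non-residents who cross $Q$ upward;
- the $C$ commuters of $Q$;
- the tourists of $Q$ who cross the chain downward and the strays of the children, who together number $X'-Y$.

Each of these agents uses $(s,u)$, crosses the chain upward, or is a stray of $Q$. By (G2),
$$U(Q)+C+X'-Y\le(\gamma k_j+4)m+U'+m.$$
Substituting (G1) and (5), and then using (3),
$$U(Q)-Y\le(\gamma k_j-gk_{j-1}+3)m\le(k_{j+1}-3)m.$$
With (6), this proves (4).

At the root, $U=X=0$ and $k_J=0$, so (4) reads $0\le-3m$. This contradiction shows that every good outcome has a leak.

**Step 3: leaks contradict strategyproofness.** For an agent $a_i$ in the pool of a gadget of positive level, define
$$b_i=\max\{0,\ \ell-cost_i(p_0)\},$$
whatever she reports. Condition (iii) implies that, for fixed bids of the others, $\mathbb E[b_i]$ is at least as large when she reports $p_0$ as when she reports $u$. Under universal strategyproofness this holds for each realization. In the other case of (iii), her slow road is always available, so $b_i=\ell-cost_i(p_0)$ and strategyproofness in expectation applies.

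In a leak, at least $m$ commuters have the path $s,u,p_{L-1},\dots,p_0$ available. Its length is $\ell-1$, so they have $b_i\ge1$. By Steps 1 and 2,
$$\mathbb E\sum_{\text{commuters}}b_i\ge\frac m2.$$
Destinations are independent, and each agent is at least $R/(2k)$ times as likely to be a tourist as a commuter. Therefore
$$\mathbb E\sum_{\text{tourists}}b_i\ge\frac{Rm}{4k}.\tag{7}$$

By obedience, a tourist with $b_i>0$ is assigned a path shorter than $\ell$, so she uses a main road. Within the window, the $2q$ main edges carry at most $8qkm$ agents in total. Hence
$$\mathbb E\sum_{\text{tourists}}b_i\le\ell\,(8qkm+\delta_0n)\le9\ell qkm.$$
Together with (7), this gives $R\le36\ell qk^2$, contrary to the choice of $R$. ∎

### A.2 One-Way Roads

**Proposition 1.** *If one edge may lack a reverse, the conclusion of Theorem 3 holds for $g=1$ and every $\gamma\ge1$, on a graph with four nodes.*

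*Proof.* Take a main road $\{s,u\}$ of length $1$ and capacity $3m$, and a slow road $\{s,p_0\}$ of length $\ell=3$ and capacity $n$. Add a one-way edge $(u,p_0)$ of length $1$ and capacity $n+1$, and a hub as above. Use a single pool of $n=Rm$ agents at $s$, each a commuter with probability $5/(2R)$. Here $R>36(3\gamma+1)$ is an integer, $\delta_0=1/R$ and $W=12\alpha R$.

As in Step 1, with probability at least $1/2$ the outcome lies in the window, there are between $2m$ and $3m$ commuters, and fewer than $m$ agents visit the hub. At least $m$ commuters then use $(s,u)$, and $(u,p_0)$ is not full. So (7) holds with $k=3$.

A tourist with $b_i>0$ uses $(s,u)$, which carries at most $3\gamma m$ agents within the window. Hence $Rm/12\le3(3\gamma+1)m$, a contradiction. ∎
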